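\documentclass[1p,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{them}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\begin{frontmatter}

\title{Normal property, linear regularity and the number of convex sets needed to replace an infinite system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Call two systems of closed convex sets with nonempty intersection equivalent if their residuals $\sup_i d(x,A_i)$ agree up to constant factors. Equivalence preserves the normal, weak normal and uniform normal properties, and also linear and bounded linear regularity. We prove that in a normed space of dimension $n\geq2$ every system is equivalent to a system of $n$ sets, and that the best uniform factor lies between $n-1$ and $22(n-1)$. The number $n$ cannot be lowered even if the factor may depend on the system. For $n\geq3$ this is shown by a spiral of half-spaces tangent to a paraboloid, together with the Borsuk--Ulam theorem. In every infinite-dimensional Banach space we construct a system of cones that is equivalent to no finite system in that space.
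\end{abstract}

\begin{keyword}
normality\sep linear regularity\sep infinite system\sep Borsuk--Ulam theorem

\MSC{52A05, 46B20, 90C34}
\end{keyword}

\end{frontmatter}

\section{Introduction}

The normal property and linear regularity both express that a point close to each member of a system of convex sets is close to their intersection. They are basic tools for error bounds, duality and projection algorithms. Our aim is to decide how far the theory of these properties for infinite systems can be reduced to the theory for finite systems in the same space, and to find the exact number of sets that the reduction requires.

The normal property of two cones and its dual form, property $(G)$, go back to Jameson \cite{J}. Linear regularity, which is modelled on Hoffman's bound \cite{H}, was developed by Bauschke and Borwein \cite{BB}. For finite systems, its relations to property $(G)$ and to the conical hull intersection property (CHIP) were worked out in \cite{BBL,BBT,NY}. Bakan, Deutsch and Li \cite{BDL} organized these relations around the normal, weak normal and uniform normal properties.

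Li, Ng and Pong \cite{LNP} treated linear regularity of infinite systems, and Wei and He \cite{WH} carried the theory of \cite{BDL} over to infinite systems in Banach spaces. The extension has a cost. Property $(G)$ becomes a statement about weak$^*$ limits of sums of unbounded length. Moreover, the characterization of linear regularity in \cite[Theorem 5.5]{WH} assumes that the index set is a compact metric space and that $i\mapsto A_i$ is lower semicontinuous.

For closed sets, the three normal properties and linear regularity depend only on the residual $\sup_id(\cdot,A_i)$, up to constant factors. The cost therefore disappears whenever finitely many convex sets, not necessarily taken from the system, have a comparable residual. We call the least number of such sets the \emph{rank} of the system. Rank one means exactly linear regularity.

We show that the largest rank in dimension $n\geq2$ is $n$ (Corollaries 3.1 and 4.1). For each number $m$ of sets we also determine the best uniform constant, within a factor $11$, in every such space (Theorem 3.1). The main result is the lower bound of Theorem 4.1: for $n\geq3$, one explicit system in $\R^n$ cannot be replaced by $n-1$ closed convex sets with any constant at all. Such an example has to be unbounded and non-conical, since in finite dimensions systems of cones and systems with bounded intersection have rank at most two (Proposition 4.1). In every infinite-dimensional Banach space there are systems of infinite rank (Theorem 5.1). The examples of Theorems 4.1 and 5.1 satisfy the compactness and semicontinuity hypotheses of \cite{WH}.

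We know of no earlier study of this number. The closest results are of three kinds. In \cite{KL,LNP}, regularity of an infinite system is derived from conditions on its finite subsystems. Ng and Yang \cite{NY} express an error bound for a function $f$ through the pair $\{{\rm epi}\,f,\,X\times\{0\}\}$. Thus two sets suffice if one may pass to the larger space $X\times\R$, and our lower bounds concern sets in $X$ itself. Pe\~na \cite{P} estimates the Hoffman constant of a finite homogeneous system by splitting it into a subspace and a solid cone. Our proofs use Robinson's estimate at a Slater point \cite{R}, and the idea of Lov\'asz \cite{L} of bounding a number of colours by the Borsuk--Ulam theorem.

Section 2 fixes the notation and proves two lemmas. Section 3 gives the reduction to finitely many sets with uniform constants. Section 4 constructs the system of rank $n$, and Section 5 deals with infinite-dimensional spaces.

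\section{Preliminaries}

Let $X\neq\{0\}$ be a real Banach space with dual $X^*$ and closed unit ball $B_X$. We write $t_+:=\max\{t,0\}$ and $\{x^*\}^\circ:=\{x:\langle x^*,x\rangle\leq1\}$. A \emph{system} is a family $\cA=\{A_i:i\in I\}$ of closed convex subsets of $X$ whose intersection $A$ is nonempty. Its \emph{residual}
\[
f_{\cA}(x):=\sup_{i\in I}d(x,A_i)
\]
is finite, convex and $1$-Lipschitz, and it vanishes exactly on $A$.

Put $A^\eta:=\bigcap_{i}(A_i+\eta B_X)$. As in \cite{WH}, the system has
\begin{itemize}
\item the \emph{normal property} if $A^\eta\subset A+B_X$ for some $\eta>0$;
\item the \emph{weak normal property} if each $x^*\in X^*$ admits $\eta>0$ with $A^\eta\subset\overline{A+\{x^*\}^\circ}$;
\item the \emph{uniform normal property} if some $\eta>0$ satisfies $A^{\eta\delta}\subset A+\delta B_X$ for all $\delta>0$.
\end{itemize}
It is \emph{linearly regular} if $d(\cdot,A)\leq\gamma f_{\cA}$ for some $\gamma$, and \emph{boundedly linearly regular} if such an inequality holds on each bounded set. We call $\cA$ \emph{compactly indexed} if $I$ is a compact metric space and $i\mapsto d(x,A_i)$ is continuous for every $x$. In that case $i\mapsto A_i$ is lower semicontinuous, so the hypotheses of \cite[Theorem 5.5]{WH} hold.

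\medskip
\noindent{\bf Definition 2.1.} Two systems $\cA$ and $\cC$ in $X$ are \emph{equivalent} if $cf_{\cA}\leq f_{\cC}\leq Df_{\cA}$ on $X$ for some $c,D>0$. The \emph{rank} of $\cA$ is the least number of members of a finite system equivalent to $\cA$. It is infinite if there is no such system.

\medskip
Equivalent systems have the same intersection. Since
\[
A^\eta\subset\{x:f_{\cA}(x)\leq\eta\}\subset A^{\eta'}\qquad(0<\eta<\eta'),
\]
each of the three normal properties and the two regularity properties passes to equivalent systems. (We make no such claim for the CHIP.) The rank is unchanged by an equivalent renorming, and it equals one if and only if the system is linearly regular.

Let $\cH(\cA)$ be the set of affine functions $h=\langle u,\cdot\rangle-b$, with $\|u\|=1$, that are nonpositive on at least one $A_i$. The separation theorem gives
\begin{equation}\label{rep}
f_{\cA}(x)=\sup\big(\{0\}\cup\{h(x):h\in\cH(\cA)\}\big).
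\end{equation}
We shall use the following observation of Robinson \cite{R}. If $h$ is affine, $r\geq0$, $\delta>0$, $h(x)\leq r$ and $h(q)\leq-\delta$, then $a:=(\delta x+rq)/(\delta+r)$ satisfies
\begin{equation}\label{rob}
h(a)\leq0,\qquad x-a=\frac r\delta(a-q),\qquad \|x-a\|\leq\frac r\delta\|x-q\|.
\end{equation}
The first lemma collects its standard consequences.

\begin{lem}
If ${\rm int}\,A\neq\emptyset$, then $\cA$ is boundedly linearly regular and has the weak normal property. If in addition $A$ is bounded or is a cone, then $\cA$ is linearly regular.
\end{lem}

\begin{proof}
Let $q+\delta B_X\subset A$, so that $h(q)\leq-\delta$ for all $h\in\cH(\cA)$. With $r:=f_{\cA}(x)$, the point $a$ in \eqref{rob} lies in $A$. This gives bounded linear regularity, and linear regularity when $A$ is bounded. When $A$ is a cone, replace $(q,\delta)$ by $(tq,t\delta)$ and let $t\to\infty$.

For $x^*\in X^*$ put $\sigma:=\sup_Ax^*$. Then $\overline{A+\{x^*\}^\circ}=\{x^*\leq\sigma+1\}$, which is $X$ if $\sigma=\infty$. If $\sigma<\infty$, then \eqref{rob} gives $\langle x^*,x\rangle\leq\sigma+\frac r\delta(\sigma-\langle x^*,q\rangle)$. This is at most $\sigma+1$ for small $r$.
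\end{proof}

The second lemma lets us colour half-spaces by the members of a finite system.

\begin{lem}
Let $C_1,\dots,C_m$ be closed convex sets with intersection $A$. Let $\Pi\subset A\subset H$, where $\Pi$ is convex with nonempty interior and $H$ is a closed half-space. Suppose that, at some $p\in\Pi\cap\partial H$, the set $\Pi$ has no supporting half-space other than $H$. Then $C_j\subset H$ for some $j$.
\end{lem}

\begin{proof}
The point $p$ belongs to $A$ but not to its interior, so it is a boundary point of some $C_j$. Since ${\rm int}\,C_j\neq\emptyset$, some half-space supports $C_j$ at $p$. It also supports $\Pi$ at $p$, and hence equals $H$.
\end{proof}

Besides the finite Ramsey theorem, we need two classical results.
\begin{itemize}
\item \emph{The Borsuk--Ulam theorem} \cite[Chapter 2]{M}. For $k\geq1$, a continuous map from the closed unit ball of $\R^k$ to $\R^k$ that is odd on the unit sphere has a zero.
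\item \emph{The Josefson--Nissenzweig theorem} \cite[Chapter XII]{D}. The dual of an infinite-dimensional Banach space contains a weak$^*$-null sequence of unit vectors.
\end{itemize}

\section{Finite reduction with uniform constants}

In this section $\dim X=n$, where $2\leq n<\infty$. A reduction to $n+1$ sets is easy: cover the dual sphere by $n+1$ caps, each smaller than a hemisphere, and group the functions in \eqref{rep} by their linear parts. We show that the true cost is that of covering a sphere of one dimension less.

\medskip
\noindent{\bf Definition 3.1.} Let $D(X,m)$ be the infimum of those $D$ for which every system $\cA$ in $X$ admits a system $\cC=\{C_1,\dots,C_m\}$ with
\[
f_{\cA}\leq f_{\cC}\leq Df_{\cA}.
\]
For a finite-dimensional normed space $E\neq\{0\}$, let $\rho(E,m)$ be the infimum of those $\rho>0$ for which $B_E\subset\rho\,{\rm co}\{v_1,\dots,v_m\}$ with some $v_j\in B_E$. Here $\inf\emptyset=\infty$. Finally, put
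\[
\rho^*(X,m):=\sup_{\|w\|=1}\rho(X/\R w,m).
\]

We have $\rho(E,m)\geq1$, and the infimum is attained when it is finite. By separation, the inclusion in the definition is equivalent to
\begin{equation}\label{cap}
\min_j\langle u,v_j\rangle\leq-\|u\|/\rho\qquad\forall u\in E^*.
\end{equation}

\begin{them}
For every $m\geq1$,
\[
\rho^*(X,m)\leq D(X,m)\leq11\rho^*(X,m).
\]
Moreover, if $0<D<\rho^*(X,m)$, then there is a linearly regular system of cones $\cA$ such that no system $\cC$ of $m$ sets with the same intersection satisfies $f_{\cC}\leq Df_{\cA}$.
\end{them}

\begin{proof}
For a unit vector $w$ we identify $(X/\R w)^*$ with $w^\perp$, and we fix $w^*\in X^*$ with $\|w^*\|=\langle w^*,w\rangle=1$.

{\bf The upper estimate.} Suppose that $\rho:=\rho^*(X,m)<\infty$, and put $K:=11\rho$ and $\gamma:=7/(4K)$. We claim that each unit vector $w$ admits $z_1,\dots,z_m\in\frac34B_X$ such that
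\begin{equation}\label{claim}
\|u\|=1,\ \ \beta\geq0,\ \ \langle u,w\rangle-\beta\leq\frac1K
\quad\Longrightarrow\quad\min_j\langle u,z_j\rangle-\beta\leq-\gamma.
\end{equation}
Take vectors satisfying \eqref{cap} in $X/\R w$, lift them to $v_j\in B_X$, and put $z_j:=w/2+v_j/4$. Let $u,\beta$ be as in \eqref{claim} and let $s:=|\langle u,w\rangle|$. Then
\[
\tfrac12\langle u,w\rangle-\beta=\langle u,w\rangle_+-\beta-\tfrac s2\leq\tfrac1K-\tfrac s2.
\]
The functional $u-\langle u,w\rangle w^*$ lies in $w^\perp$ and has norm at least $1-s$. Hence, for some $j$,
\[
\langle u,v_j\rangle\leq-\frac{1-s}\rho+s\leq-\frac1\rho+2s.
\]
For this $j$ we get $\langle u,z_j\rangle-\beta\leq\frac1K-\frac1{4\rho}=-\gamma$, as claimed.

Now let $\cA$ be a system, translated so that $0\in A$. Then $b\geq0$ for every $h=\langle u,\cdot\rangle-b$ in $\cH(\cA)$. We shall cover $\cH(\cA)$ by subsets $\cH_1,\dots,\cH_m$ and put
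\[
C_j:=\{x:h(x)\leq0\ \ \forall h\in\cH_j\}.
\]
For any such cover, $A\subset C_j$, and $f_{\cA}\leq f_{\cC}$ by \eqref{rep}. To obtain $d(\cdot,C_j)\leq Kf_{\cA}$, consider the closed set
\[
U:=\{x:f_{\cA}(x)\leq\|x\|/K\}.
\]
For $x\notin U$ we have $d(x,C_j)\leq\|x\|\leq Kf_{\cA}(x)$. So only points of $U$ matter, and any cover works if $U=\{0\}$.

Suppose that $U$ is unbounded. Choose $x_k\in U$ such that $\|x_k\|\to\infty$ and $x_k/\|x_k\|$ converges to some $w$. Every $h\in\cH(\cA)$ then has $\langle u,w\rangle\leq1/K$. By \eqref{claim} with $\beta=0$, the sets $\cH_j:=\{h\in\cH(\cA):\langle u,z_j\rangle\leq-\gamma\}$ form a cover. For each $x$, the point $x+\gamma^{-1}f_{\cA}(x)z_j$ lies in $C_j$, and its distance from $x$ is at most $Kf_{\cA}(x)$.

Suppose that $U\neq\{0\}$ is bounded. Let $\ell w$, with $\ell>0$ and $\|w\|=1$, be a point of $U$ of largest norm. Every $h\in\cH(\cA)$ satisfies $h(\ell w)\leq\ell/K$. By \eqref{claim} with $\beta=b/\ell$, the sets $\cH_j:=\{h\in\cH(\cA):h(\ell z_j)\leq-\gamma\ell\}$ form a cover. For $x\in U$, \eqref{rob} gives
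\[
d(x,C_j)\leq\frac{\|x-\ell z_j\|}{\gamma\ell}f_{\cA}(x)\leq\frac7{4\gamma}f_{\cA}(x)=Kf_{\cA}(x).
\]

{\bf The lower estimate.} It suffices to prove the last assertion. Choose a unit vector $w$ such that $E:=X/\R w$ has $\rho(E,m)>D$, and let $Q:X\to E$ be the quotient map. Take $\varepsilon\in(0,1)$ so small that $\Delta:=D\varepsilon/(1-\varepsilon)<1$ and
\begin{equation}\label{small}
\frac{(1+\varepsilon)D}{(1-\varepsilon)(1-\Delta)}<\rho(E,m).
\end{equation}
Let $|\cdot|$ be a smooth norm on $E$ with $\|\cdot\|\leq|\cdot|\leq(1+\varepsilon)\|\cdot\|$, and let $|\cdot|_*$ be its dual norm. Let $\cA$ consist of the half-spaces
\[
A_u:=\{x:\langle u+\varepsilon w^*,x\rangle\leq0\},\qquad u\in w^\perp,\ |u|_*=1.
\]
The cone $A=\{x:|Qx|+\varepsilon\langle w^*,x\rangle\leq0\}$ has $-w$ in its interior, so $\cA$ is linearly regular by Lemma 2.1. Since $\|u\|\geq|u|_*$, we have $f_{\cA}(w)\leq\varepsilon/(1-\varepsilon)$.

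Suppose that $C_1\cap\dots\cap C_m=A$ and $f_{\cC}\leq Df_{\cA}$. Choose $y_j\in C_j$ with $\|y_j-w\|\leq\Delta$. Given $u$ with $|u|_*=1$, take $p$ with $|Qp|=\langle u,p\rangle=1$ and $\langle w^*,p\rangle=-1/\varepsilon$. The convex function defining $A$ vanishes at $p$ and has derivative $u+\varepsilon w^*\neq0$ there. Thus Lemma 2.2, with $\Pi=A$, gives $C_j\subset A_u$ for some $j$. For this $j$,
\[
\langle u,y_j-w\rangle=\langle u,y_j\rangle\leq-\varepsilon\langle w^*,y_j\rangle\leq-\varepsilon(1-\Delta).
\]
Since $\|u\|\leq1+\varepsilon$, the vectors $v_j:=Q(y_j-w)/\Delta\in B_E$ satisfy \eqref{cap} with $\rho$ equal to the left side of \eqref{small}. This contradicts \eqref{small}.
\end{proof}

At the smallest admissible number of sets, the order of the constant does not depend on the norm.

\begin{coro}
We have $D(X,m)=\infty$ for $m<n$, and
\[
n-1\leq D(X,n)\leq22(n-1).
\]
In particular, every system in $X$ has rank at most $n$.
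\end{coro}

\begin{proof}
Let $\dim E=n-1$. The convex hull of fewer than $n$ points of $E$ has empty interior, so $\rho(E,m)=\infty$ for $m<n$. It remains to recall the classical bounds $n-1\leq\rho(E,n)\leq2(n-1)$. Below, $\lambda_1,\dots,\lambda_n$ are the barycentric coordinates of a simplex with vertices $v_1,\dots,v_n\in B_E$.

Suppose that the simplex contains $\rho^{-1}B_E$, and choose $j$ with $\lambda_j(0)\leq1/n$. Then $0\leq\lambda_j(-v_j/\rho)=\lambda_j(0)-(1-\lambda_j(0))/\rho$, so $\rho\geq n-1$.

Now take a simplex of largest volume in $B_E$, with centroid $c$. Maximality gives $|\lambda_j|\leq1$ on $B_E$. By symmetry of $B_E$, the linear part of each $\lambda_j$ has norm at most one. Hence the simplex contains $c+\frac1nB_E$. Also $\|v_j-c\|\leq2(n-1)/n$. Translating by $-c$ and rescaling gives the upper bound.
\end{proof}

\noindent{\bf Remark 3.1.} (a) For Euclidean $X$ and $n\leq m\leq2(n-1)$, Tikhomirov \cite{T} determined that $\rho(\ell_2^{n-1},m)$ has order $n/\sqrt{m-n+1}$, with universal constants. By Theorem 3.1, so does $D(X,m)$.

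(b) Let $\cC=\{C_1,\dots,C_n\}$ be equivalent to $\cA$, and let $N(\cdot,x)$ denote the normal cone at $x$. Applying \cite[Theorem 5.5]{WH} to the finite system $\cC$, we find that $\cA$ is linearly regular if and only if there is $\eta>0$ such that, for every $x\in A$, each $x^*\in N(A,x)$ can be written as
\[
x^*=\sum_{j=1}^nx_j^*,\qquad x_j^*\in N(C_j,x),\qquad\sum_{j=1}^n\|x_j^*\|\leq\frac1\eta\|x^*\|.
\]
This criterion involves no limits and no assumption on the index set of $\cA$.

\section{A system of rank $n$}

The examples in Theorem 3.1 have rank one, so they rule out only a constant that is uniform over all systems. We now let the constant depend on the system. Two sets are then often enough, because the epigraph construction of \cite{NY} can be carried out inside $X$.

\begin{pro}
Let $\dim X<\infty$. If $A$ has empty interior, or is bounded, or is a cone, then $\cA$ has rank at most two.
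\end{pro}

\begin{proof}
By Lemma 2.1 we may assume that ${\rm int}\,A=\emptyset$. Translate so that $0\in A$, and write $f:=f_{\cA}$. The $1$-Lipschitz function $\sup\{h:h\in\cH(\cA)\}$ is nonnegative, since a point where it is negative would be interior to $A$.

Consider the compact set $S:=\{u:\|u\|=1,\ \langle u,\cdot\rangle\leq f\}$. Given $e\in X$, choose $h_k=\langle u_k,\cdot\rangle-b_k\in\cH(\cA)$ with $h_k(e/k)\geq-1/k^2$. Since $b_k\geq0$, we get $b_k\to0$ and $\langle u_k,e\rangle\geq-1/k$. A cluster point of $(u_k)$ therefore lies in $S$ and is nonnegative at $e$. As $e$ is arbitrary, $0\in{\rm co}\,S$. Taking a term of positive weight in a convex combination equal to $0$, we obtain a unit functional $u$ and $c>0$ with $|\langle u,\cdot\rangle|\leq cf$.

Put $g:=f+2\langle u,\cdot\rangle$, $C_1:=\{u\geq0\}$ and $C_2:=\{g\leq0\}$. Both sets contain $0$. If $\|e\|=1$ and $\langle u,e\rangle=-1$, then $g(x+te)\leq g(x)-t$ for $t\geq0$. Hence
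\[
d(\cdot,C_2)\leq g_+\leq(1+2c)f,\qquad d(\cdot,C_1)\leq cf.
\]
Conversely, $g$ is $3$-Lipschitz, so $f=g-2\langle u,\cdot\rangle\leq3d(\cdot,C_2)+2d(\cdot,C_1)$.
\end{proof}

A system of rank greater than two must therefore have an unbounded intersection with nonempty interior. It is boundedly linearly regular, and the obstruction can occur only at infinity.

Let $n\geq3$ and $m:=n-1$. Write $\R^n=\R^m\times\R$, with the Euclidean norm $|\cdot|$. In $\R^m$, let $L$ be the subspace on which the first two coordinates vanish, and put
\[
w(t):=(\cos t,\sin t,0,\dots,0),\qquad
E_\theta:=\{-\lambda w(\theta)+s:\lambda\geq0,\ s\in L\}.
\]
Thus
\begin{equation}\label{half}
\langle v,w(t)\rangle\leq0\qquad\text{if }v\in E_\theta\text{ and }|t-\theta|\leq\pi/2.
\end{equation}
Let $\tau(\theta):=\exp(\theta^2)$ and
\[
I:=\big\{(u,\theta)\in\R^m\times[1,\infty):1\leq|u|\leq2,\ d(u,E_\theta)\leq3/\sqrt\theta\big\}.
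\]
For $(u,\theta)\in I$ define
\begin{equation}\label{spiral}
A_{(u,\theta)}:=\Big\{(y,z):\langle u,y\rangle\leq\frac{|u|}2\Big(\tau(\theta)+\frac z{\tau(\theta)}\Big)\Big\}.
\end{equation}
This is the unique supporting half-space of the paraboloid $\Pi:=\{(y,z):|y|^2\leq z\}$ at the point $(\tau(\theta)u/|u|,\tau(\theta)^2)$. For $n=3$ the points of contact form a band that spirals up the paraboloid more and more slowly. We add one more index $\infty$, with $A_\infty:=\R^n$.

\begin{them}
Let $n\geq3$. The system $\cA=\{A_i:i\in I\cup\{\infty\}\}$ is compactly indexed, is boundedly linearly regular and has the weak normal property. If $C_1,\dots,C_{n-1}$ are any closed convex sets with intersection $A$, then
\[
\sup_{x\notin A}\frac{\max_jd(x,C_j)}{f_{\cA}(x)}=\infty.
\]
Consequently, $\cA$ has rank $n$.
\end{them}

\begin{proof}
Give $I\cup\{\infty\}$ the topology of the one-point compactification, which is metrizable. For fixed $x$, the distance $d(x,A_{(u,\theta)})$ is continuous on $I$ and vanishes for all large $\theta$. So $\cA$ is compactly indexed. Since $\Pi\subset A$, Lemma 2.1 gives the next two properties.

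Suppose that $C_1\cap\dots\cap C_m=A$ and that $d(\cdot,C_j)\leq Df_{\cA}$ for all $j$. Say that $i\in I$ has \emph{colour} $j$ if $C_j\subset A_i$. By Lemma 2.2, every $i\in I$ has at least one colour. Fix $T\geq10$ so large that
\begin{equation}\label{choice}
\eta:=T^{-1/2}\ \text{ and }\ \varepsilon:=e^{-\sqrt T}\quad\text{satisfy}\quad 18\varepsilon<\eta\ \text{ and }\ 10D\eta<1.
\end{equation}
Say that $(u,\theta),(u',\theta')\in I$ \emph{conflict} if there are $t\in[T,T+\pi]$ and $\kappa\geq\eta$ with
\begin{equation}\label{conf}
|\theta-t|\leq\pi/2,\qquad|\theta'-t|\leq\pi/2,\qquad u+u'=\kappa w(t).
\end{equation}

{\bf Step 1. Conflicting indices have no common colour.} Let $t$ be as in \eqref{conf}, and put
\[
a:=\tau(t-\tfrac\pi2-\eta),\qquad b:=\tau(t+\tfrac\pi2+\eta),\qquad x:=\big(\tfrac b2w(t),\,ab\big).
\]
We first show that
\begin{equation}\label{res}
f_{\cA}(x)\leq\tfrac52\eta b.
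\end{equation}
For any $(v,\sigma)\in I$, \eqref{spiral} gives
\[
d(x,A_{(v,\sigma)})\leq\frac12\Big(b\,\frac{\langle v,w(t)\rangle}{|v|}-\tau(\sigma)-\frac{ab}{\tau(\sigma)}\Big)_+.
\]
If $|\sigma-t|\geq\pi/2+\eta$, then $\tau(\sigma)\geq b$ or $ab/\tau(\sigma)\geq b$, and the right side is zero. Otherwise $\sigma\geq T-2$, so $d(v,E_\sigma)\leq4\eta$. In this case choose $t'$ with $|t'-\sigma|\leq\pi/2$ and $|t'-t|\leq\eta$. By \eqref{half},
\[
\langle v,w(t)\rangle\leq\langle v,w(t')\rangle+\eta|v|\leq4\eta+\eta|v|\leq5\eta|v|.
\]
This proves \eqref{res}.

Next, $|\theta-t|\leq\pi/2$ implies
\[
\frac{\tau(\theta)}b\leq e^{-\eta(2t+\pi+\eta)}\leq\varepsilon,\qquad
\frac1{\tau(\theta)}\leq\frac a{\tau(\theta)}\leq e^{-\eta(2t-\pi-\eta)}\leq\varepsilon,
\]
and the same bounds hold for $\theta'$. Suppose that a point $(y,z)\in A_{(u,\theta)}\cap A_{(u',\theta')}$ lies within $b/4$ of $x$. Then $\langle w(t),y\rangle\geq b/4$ and $z\leq ab+b/4$. Hence $\tau(\theta)+z/\tau(\theta)\leq9\varepsilon b/4$, and likewise for $\theta'$. Adding the two inequalities \eqref{spiral} and using $|u|,|u'|\leq2$, we obtain
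\[
\eta b/4\leq\kappa\langle w(t),y\rangle\leq9\varepsilon b/2,
\]
contrary to \eqref{choice}. A common colour $j$ would therefore give
\[
b/4\leq d(x,C_j)\leq Df_{\cA}(x)\leq\tfrac52D\eta b,
\]
which is also contrary to \eqref{choice}.

{\bf Step 2. From colours to a continuous map.} Let $I_0$ be the compact set of indices with $T-\pi/2\leq\theta\leq T+3\pi/2$. Let $F_j$ be the set of indices in $I_0$ that have colour $j$. The sets $F_j$ are closed and cover $I_0$. The conflicting pairs form a compact subset of $I_0\times I_0$, which by Step 1 meets no $F_j\times F_j$. Hence, for small $\delta>0$, the functions
\[
\varphi_j(i):=(\delta-d(i,F_j))_+\qquad(\varphi_j:=0\text{ if }F_j=\emptyset)
\]
satisfy $\varphi_j(i)\varphi_j(i')=0$ whenever $i$ and $i'$ conflict. The map $\varphi:=(\varphi_1,\dots,\varphi_m)$ is continuous on $I_0$, and its values are nonnegative nonzero vectors.

Put $\Omega:=\R^m\setminus\R(1,\dots,1)$. For $0\leq\lambda\leq1$ the following hold.
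\begin{itemize}
\item[(a)] If $i$ conflicts with $i'$, then $\varphi(i)-\lambda\varphi(i')\in\Omega$. Indeed, this vector is positive on the support of $\varphi(i)$ and nonpositive on the support of $\varphi(i')$. In particular, $\varphi(i)\in\Omega$.
\item[(b)] If $i$ and $i''$ both conflict with $i'$, then $(1-\lambda)\varphi(i)+\lambda\varphi(i'')\in\Omega$. Indeed, this vector is nonzero and vanishes on the support of $\varphi(i')$.
\end{itemize}

{\bf Step 3. Two families of indices.} Let $S$ be the unit sphere of the $(m-1)$-dimensional space $\R\times L$, and let $Z:=S\times[T,T+\pi]$. For $\xi=(r,s)\in S$ put
\[
U(\xi,t):=r\,w(t+\pi/2)+s.
\]
This is a unit vector orthogonal to $w(t)$, and it is odd in $\xi$. Moreover,
\begin{equation}\label{side}
U(\xi,t)\in E_{t-\pi/2}\ \text{ if }r\geq0,\qquad U(\xi,t)\in E_{t+\pi/2}\ \text{ if }r\leq0.
\end{equation}
Let $\chi(r)$ be the point of $[-1,1]$ nearest to $r/\eta$, and define
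\[
\alpha(\xi,t):=\big(U(\xi,t)+\eta w(t),\ t-\tfrac\pi2\chi(r)\big),\qquad(\xi,t)\in Z.
\]
We check that $(u,\theta):=\alpha(\xi,t)$ lies in $I_0$. Clearly $1\leq|u|\leq2$. We have $d(u,E_\theta)\leq2\eta$, by \eqref{side} if $|r|\geq\eta$, and because $s\in E_\theta$ if $|r|<\eta$. Finally, $2\eta\leq3/\sqrt\theta$ because $\theta\leq T+3\pi/2\leq9T/4$. Thus $\alpha:Z\to I_0$ is continuous. Taking $\kappa=2\eta$ in \eqref{conf}, we see that
\begin{equation}\label{aa}
\alpha(\xi,t)\text{ conflicts with }\alpha(-\xi,t)\qquad\forall(\xi,t)\in Z.
\end{equation}

The second family has a fixed value of $\theta$, and it links the two ends of $Z$. Let $\Sigma\subset Z$ be the set
\[
\Sigma:=\{r\leq0,\ t=T\}\cup\{r=0\}\cup\{r\geq0,\ t=T+\pi\},
\]
and put $\beta(\xi,t):=(U(\xi,t),\,T+\pi/2)$ for $(\xi,t)\in\Sigma$. By \eqref{side} and the inclusion $L\subset E_{T+\pi/2}$, the image of $\beta$ is
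\[
J:=\{(v,T+\pi/2):v\in E_{T+\pi/2},\ |v|=1\}\subset I_0.
\]
The set $J$ is a closed hemisphere (a point if $m=2$), so it is contractible. Taking $\kappa=\eta$ in \eqref{conf}, we see that
\begin{equation}\label{ba}
\beta(\xi,t)\text{ conflicts with }\alpha(-\xi,t)\qquad\forall(\xi,t)\in\Sigma.
\end{equation}
By (a), $\varphi$ maps both $\alpha(Z)$ and $J$ into $\Omega$.

{\bf Step 4. The contradiction.} Let $k(r)$ be the point of $[-\frac12,\frac12]$ nearest to $r$. Define a continuous map $g:S\to\Sigma$ by
\[
g(r,s):=\Big(\frac{(r-k(r),s)}{|(r-k(r),s)|},\ T+\frac\pi2+\pi k(r)\Big).
\]
The vector $(r-k(r),s)$ has positive inner product with $(r,s)$. So $g$ is well defined, and it is homotopic in $Z$ to $\xi\mapsto(\xi,T)$.

Consider the odd map
\[
\psi(\xi):=\varphi(\alpha(\xi,T))-\varphi(\alpha(-\xi,T)).
\]
As maps from $S$ to $\Omega$, we have the homotopies
\[
\psi\ \simeq\ \varphi\circ\alpha(\cdot,T)\ \simeq\ \varphi\circ\alpha\circ g\ \simeq\ \varphi\circ\beta\circ g\ \simeq\ \text{constant}.
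\]
The first comes from (a) and \eqref{aa}, and the second from the homotopy in $Z$. The third comes from (b), \eqref{aa} and \eqref{ba}. The last comes from a contraction of $J$.

Hence $\psi$ extends to a continuous map from the unit ball of $\R\times L\cong\R^{m-1}$ into $\Omega$. Compose this extension with the quotient map onto $\R^m/\R(1,\dots,1)\cong\R^{m-1}$. The result is odd on $S$ and has no zero, which contradicts the Borsuk--Ulam theorem.

Since members of a finite system may be repeated, the rank of $\cA$ is at least $n$. It equals $n$ by Corollary 3.1.
\end{proof}

\begin{coro}
In a normed space of dimension $n\geq2$, the ranks of systems are exactly $1,\dots,n$. In particular, some system of $n$ sets is equivalent to no system of fewer sets.
\end{coro}

\begin{proof}
We may use the Euclidean norm, and the rank is at most $n$ by Corollary 3.1. For each $k\geq1$ there is a system of rank $k$ in $\R^k$. For $k=1$ take a single set. For $k=2$ take $\{z\geq y^2\}$ and $\{z\leq0\}$, a pair which is not linearly regular. For $k\geq3$ use Theorem 4.1.

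For $k\leq n$, multiply each set by $\R^{n-k}$. A closed convex set that contains a translate of $\{0\}\times\R^{n-k}$ is itself such a product, so the rank is unchanged. The last assertion holds because equivalent systems have equal rank.
\end{proof}

\section{Infinite-dimensional spaces}

Finally, we show that no finite reduction is available in any infinite-dimensional Banach space, even for cones. Here Ramsey's theorem takes the place of the Borsuk--Ulam theorem.

\begin{them}
Let $\dim X=\infty$. There is a countable family $\{u_v:v\in V\}\subset X^*$ such that, for $c=0$ and for $c=1$, the half-spaces
\[
A_v:=\{x:\langle u_v,x\rangle\leq c\}\qquad(v\in V),
\]
together with $A_\infty:=X$, form a compactly indexed system of infinite rank. For $c=0$ this is a system of cones. For $c=1$ it is boundedly linearly regular and has the weak normal property.
\end{them}

\begin{proof}
{\bf The construction.} Take a biorthogonal sequence $(e_k,e_k^*)$ in $X\times X^*$, and let $Y$ be the closed span of the vectors $e_{2k}$. The functionals $e^*_{2k-1}$ vanish on $Y$, so $X/Y$ is infinite-dimensional. The Josefson--Nissenzweig theorem gives a weak$^*$-null sequence $(x_a^*)_{a\in\mathbb N}$ of unit vectors in $Y^\perp$. The dual norm is weak$^*$ lower semicontinuous, so after passing to a subsequence we have $\|x_a^*-x_b^*\|\geq1/2$ for $a\neq b$.

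Split $\mathbb N$ into consecutive blocks of lengths $1,2,3,\dots$, and let $V$ be the set of pairs $(a,b)$ with $a<b$ in the same block. Relabel and rescale the pairs $(e_{2k},e^*_{2k})$ to obtain a biorthogonal family $(y_v,y_v^*)_{v\in V}$ with $y_v\in Y$ and $\sum_v\|y_v^*\|\leq1/4$. For $v=(a,b)$ put
\[
u_v:=x_a^*-x_b^*+y_v^*.
\]
The family $(u_v)$ is weak$^*$-null, and
\begin{equation}\label{bi}
\tfrac14\leq\|u_v\|\leq3,\qquad\langle u_v,y_{v'}\rangle=\delta_{vv'}.
\end{equation}
Thus $d(x,A_v)\to0$ for every $x$, and the system $\cA$ is compactly indexed by the one-point compactification of $V$. For $c=1$ we have $\frac13B_X\subset A$, so Lemma 2.1 applies.

Suppose that $\cA$ is equivalent to $\cC=\{C_1,\dots,C_m\}$. Choose $D$ with $f_{\cC}\leq Df_{\cA}$ and $f_{\cA}\leq Df_{\cC}$.

{\bf Each $A_v$ contains some $C_j$.} Let $c=1$. By \eqref{bi}, $A$ coincides with $A_v$ near the boundary point $y_v$, and the assertion follows from Lemma 2.2.

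Let $c=0$. We have $\langle u_v,\cdot\rangle\leq3f_{\cA}\leq3Df_{\cC}$, so $u_v/(3D)$ is a subgradient of $f_{\cC}$ at $0$. By the formula for the subdifferential of a finite maximum, $u_v=\sum_{j=1}^mz_j^*$, where
\[
\langle z_j^*,\cdot\rangle\leq3D\,d(\cdot,C_j)\leq12D^2\sup_{v'\in V}\langle u_{v'},\cdot\rangle_+.
\]
In particular, $z_j^*\leq0$ on $C_j$. The convex set
\[
W:=\Big\{\sum_{v'}\lambda_{v'}u_{v'}:\lambda_{v'}\geq0,\ \sum_{v'}\lambda_{v'}\leq1\Big\}
\]
is weak$^*$ compact. Indeed, it is the image of the positive part of $B_{\ell_1(V)}$ under the adjoint of the operator $x\mapsto(\langle u_{v'},x\rangle)_{v'}$ from $X$ to $c_0(V)$. By separation, $z_j^*\in12D^2W$.

Now evaluate $u_v=\sum_jz_j^*$ at $y_{v'}$, for each $v'\neq v$. By \eqref{bi} and the nonnegativity of the coefficients, every $z_j^*$ is a nonnegative multiple of $u_v$. At least one of them is nonzero, and for that index $C_j\subset A_v$.

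{\bf The contradiction.} Colour each $v\in V$ by an index $j$ with $C_j\subset A_v$, and let $N>24D$ be an integer. By Ramsey's theorem, a sufficiently long block contains $a_0<\dots<a_N$ such that all the pairs $v_l:=(a_{l-1},a_l)$ have the same colour $j$. Put
\[
x:=2\sum_{l=1}^Ny_{v_l},\qquad
z^*:=\sum_{l=1}^Nu_{v_l}=x^*_{a_0}-x^*_{a_N}+\sum_{l=1}^Ny^*_{v_l}.
\]
Then $\|z^*\|\leq3$, $\langle z^*,x\rangle=2N$, and $z^*\leq N$ on $C_j$. Hence $d(x,C_j)\geq N/3$. On the other hand, \eqref{bi} gives $f_{\cA}(x)\leq8$. Therefore $N\leq24D$, contrary to the choice of $N$.
\end{proof}

Combining Theorem 5.1 with Corollary 3.1 and Proposition 4.1, and noting that every system on a line has rank one, we obtain the following characterization.

\begin{coro}
For a real Banach space $X\neq\{0\}$, the following are equivalent:

{\rm (i)} $X$ is finite-dimensional;

{\rm (ii)} every system in $X$ is equivalent to a finite system;

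{\rm (iii)} every system of cones in $X$ is equivalent to a system of two sets;

{\rm (iv)} every compactly indexed system in $X$ with the weak normal property is equivalent to a finite system.
\end{coro}

\begin{thebibliography}{99}

\bibitem{BDL} A. Bakan, F. Deutsch, W. Li, Strong CHIP, normality, and linear regularity of convex sets, Trans. Amer. Math. Soc. 357 (2005) 3831--3863.

\bibitem{BB} H. H. Bauschke, J. M. Borwein, On the convergence of von Neumann's alternating projection algorithm for two sets, Set-Valued Anal. 1 (1993) 185--212.

\bibitem{BBL} H. H. Bauschke, J. M. Borwein, W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, Math. Program. 86 (1999) 135--160.

\bibitem{BBT} H. H. Bauschke, J. M. Borwein, P. Tseng, Bounded linear regularity, strong CHIP, and CHIP are distinct properties, J. Convex Anal. 7 (2000) 395--412.

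\bibitem{D} J. Diestel, Sequences and Series in Banach Spaces, Springer, New York, 1984.

\bibitem{H} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263--265.

\bibitem{J} G. J. O. Jameson, The duality of pairs of wedges, Proc. London Math. Soc. 24 (1972) 531--547.

\bibitem{KL} A. Y. Kruger, M. A. L\'opez, Stationarity and regularity of infinite collections of sets, J. Optim. Theory Appl. 154 (2012) 339--369.

\bibitem{LNP} C. Li, K. F. Ng, T. K. Pong, The SECQ, linear regularity, and the strong CHIP for an infinite system of closed convex sets in normed linear spaces, SIAM J. Optim. 18 (2007) 643--665.

\bibitem{L} L. Lov\'asz, Kneser's conjecture, chromatic number, and homotopy, J. Combin. Theory Ser. A 25 (1978) 319--324.

\bibitem{M} J. Matou\v sek, Using the Borsuk--Ulam Theorem, Springer, Berlin, 2003.

\bibitem{NY} K. F. Ng, W. H. Yang, Regularities and their relations to error bounds, Math. Program. 99 (2004) 521--538.

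\bibitem{P} J. Pe\~na, An easily computable upper bound on the Hoffman constant for homogeneous inequality systems, arXiv:2302.02193.

\bibitem{R} S. M. Robinson, An application of error bounds for convex programming in a linear space, SIAM J. Control 13 (1975) 271--273.

\bibitem{T} K. E. Tikhomirov, On the distance of polytopes with few vertices to the Euclidean ball, Discrete Comput. Geom. 53 (2015) 173--181.

\bibitem{WH} Z. Wei, Q. He, Normal property, Jamenson property, CHIP and linear regularity for an infinite system of convex sets in Banach spaces, arXiv:1308.2520.

\end{thebibliography}

\end{document}
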